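\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Multiscale Probability Matching: Minimax Cross-Entropy Rates\\ for Every Collection of Label-Shifted Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under label shift, every available sample is a mixture of the same class-conditional distributions, whether its labels are clean, noisy or missing. Known cross-entropy rates for adaptation concern one labeled and one unlabeled sample, and use the latter only to estimate class probabilities. We determine the minimax excess cross-entropy risk, up to logarithmic factors, for an arbitrary collection of samples and any target whose class probabilities are bounded below. The rate is given by one finite-dimensional formula. It holds uniformly in the sample sizes and mixing proportions, for every H\"older smoothness and small value exponent, and without any density condition on the features. It is attained by \emph{multiscale probability matching} (MPM), which needs neither exponent. If every class has some clean labels, not knowing the mixing proportions costs only a parametric term, and this term is unavoidable. As one consequence, unlabeled data from as many linearly independent domains as there are classes remove the curse of dimensionality from the number of labels. As another, unlabeled and noisily labeled data obey a different cross-entropy exponent from clean data when small probabilities are frequent.
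\end{abstract}

\section{Introduction}

A predictor is often trained on one population and used on another. Under \emph{label shift}, the populations share the class-conditional distributions $P_1,\dots,P_M$ and differ in their class probabilities. The usual remedy is to fit a predictor on labeled source data and to reweight it by a class probability ratio estimated from unlabeled target data \cite{saerens,lipton,garg}.

Wen, Betken and Hang \cite{wen} analyzed this scheme under the cross-entropy (CE) loss, estimating the ratio by \emph{class probability matching} (CPM). They consider $n_p$ source points, $n_q$ target points, and conditional probabilities on $\R^d$ with H\"older smoothness $\alpha\le1$ and small value exponent $\beta$. Up to lower-order factors, their rate is
\begin{equation}\label{eq:old}
n_p^{-\theta_0}+n_q^{-1},\qquad \theta_0:=\frac{(1+\beta\wedge1)\alpha}{(1+\beta\wedge1)\alpha+d}.
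\end{equation}
They conclude that unlabeled data stop helping once $n_q$ reaches $n_p^{\theta_0}$.

This describes one particular way of collecting data. In their example of medical diagnosis, one might instead have a few confirmed cases of each disease, many unreliable diagnoses, and unlabeled records from several hospitals with different prevalences. If the diagnostic errors depend only on the disease, each of these samples has a law $\sum_y\pi_{jy}P_y$ for some probability vector $\pi_j$. How well can the target conditional probabilities be learned from such a collection, and what is each sample worth?

The CE loss makes the question delicate, because it is sensitive to small probabilities. A clean sample of a class measures a small probability directly, while mixed samples measure it as a difference of large quantities. The contributions of this paper are the following.

\textit{(i)} We answer the question for every collection of samples. With known mixing proportions, the minimax risk is the quantity $\Psi$ in \eqref{eq:Psi}, up to a factor $\log^4n$. The constants do not depend on the sample sizes or on the vectors $\pi_j$, which may be nearly equal, nearly pure or linearly dependent. With unknown proportions and at least $k$ clean labels per class, the additional cost is $1/k+1/n_q$, up to a logarithm.

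\textit{(ii)} We construct an estimator whose forecasts are consistent with the data at all resolutions at once. A pointwise chaining inequality then shows that tests between two values of the conditional probability vector determine the global risk, whatever the collection of samples.

\textit{(iii)} We evaluate the formula. With $M$ linearly independent unlabeled domains, about $1/\varepsilon$ labels suffice for excess risk $\varepsilon$, where \eqref{eq:old} requires $\varepsilon^{-1/\theta_0}$. The unlabeled data enter with the exponent
\begin{equation}\label{eq:theta}
\theta:=\frac{(1+\beta)\alpha}{(2+\beta)\alpha+d}\wedge\frac{2\alpha}{2\alpha+d},
\end{equation}
which is smaller than $\theta_0$ exactly when $\beta<1+2\alpha/d$. We also find the level at which label noise begins to slow the rate.

Section \ref{sec:prelim} sets up the problem and Section \ref{sec:method} defines the estimator. Section \ref{sec:results} states the rates and compares them with earlier work. Section \ref{sec:error} gives the error analysis, Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:conclusion} concludes.

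\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Let $\mathcal X=[0,1]^d$, $M\ge2$ and $[M]=\{1,\dots,M\}$. The probability simplex in $\R^M$ is $\Delta$, its vertices are $e_1,\dots,e_M$, and $\one=\sum_ye_y$. Inequalities, absolute values and square roots of vectors are coordinatewise, and $a_{\min}=\min_ya_y$. For nonnegative vectors let $h(a,b)=\|\sqrt a-\sqrt b\|_2$. We use the elementary bounds
\begin{equation}\label{eq:hell}
\frac{(u-u')^2}{2(u+u')}\le\big(\sqrt u-\sqrt{u'}\big)^2\le\frac{(u-u')^2}{u+u'},\qquad
h^2(a,b)\le\KL(a,b)\lesssim\log(e/b_{\min})\,h^2(a,b),
\end{equation}
the second for probability vectors. For $w\in(0,\infty)^M$, the reweighting map on $\Delta$ is $(T_wa)_y=w_ya_y/\ip wa$.

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $M$, $d$, the number $J$ of samples, and the quantities $c_0,\alpha,\beta,c_\alpha,c_\beta,c_\Sigma$ in the assumptions below.

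\subsection{Label Shift Adaptation with Several Samples}

Each data point carries a \emph{tag} $Z\in[J]$ that names the sample it belongs to. A tag may be a clean label, a noisy or partial label, or the name of an unlabeled domain. We observe $n\ge2$ independent copies of $(X,Z)$. The class $Y\in[M]$ is not observed.

\begin{assumption}[Label shift]\label{ass:shift}
Given $Y=y$ and $Z$, the feature $X$ has law $P_y$. The target distribution $Q$ has the same class-conditional laws, and its class probabilities $q\in\Delta$ satisfy $q_{\min}\ge c_0>0$.
\end{assumption}

The \emph{design} is the matrix $\Lambda_{jy}=\Pr(Z=j,Y=y)$. We require only that no row or column is zero. Sample $j$ has expected size $n_j=n\Pr(Z=j)$ and class probabilities $\pi_j\in\Delta$, so that $n\Lambda_{jy}=n_j\pi_{jy}$. The sample is \emph{pure} if $\pi_j$ is a vertex of $\Delta$, and \emph{mixed} otherwise.

We call $\Lambda$ an \emph{adaptation design} if $\pi_y=e_y$ for $y\in[M]$ and $\pi_{M+1}=q$. The first $M$ samples are then labeled, the next is the unlabeled target sample, and any others are arbitrary. In this case we write
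\[
k:=\min_{y\in[M]}n_y,\qquad n_q:=n_{M+1}.
\]
The setting of \cite{wen} corresponds to $J=M+1$, except that we let the split between source and target be random.

Since there is no single source domain, we describe $P=(P_1,\dots,P_M)$ through the balanced mixture:
\[
\mu:=\frac1M\sum_yP_y,\qquad \eta_y:=\frac1M\frac{dP_y}{d\mu}.
\]
Any pair $(\mu,\eta)$ with $\eta:\mathcal X\to\Delta$ and $\int\eta\,d\mu=\one/M$ arises in this way. An observation has the law
\begin{equation}\label{eq:law}
\Pr(X\in dx,\,Z=j)=M(\Lambda\eta(x))_j\,\mu(dx).
\end{equation}
The target has marginal $Q_X=M\ip q\eta\mu\asymp\mu$ and conditional probabilities $T_q\eta$. The excess CE risk of a predictor $g:\mathcal X\to\Delta$ is therefore
\[
\mathcal E_Q(g)=\int\KL(T_q\eta,g)\,dQ_X.
\]

\subsection{Class Probability Matching}

The class probability ratio of the target to the balanced mixture is $w^*=Mq$. The CPM equation of \cite{wen} states that $w^*$ is a zero of
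\begin{equation}\label{eq:cpm}
F(w):=\int\frac{\eta}{\ip w\eta}\,dQ_X-\frac{\one}M.
\end{equation}
Thus an estimate of $\eta$ yields estimates of $w^*$ and of $T_q\eta=T_{w^*}\eta$. We keep this last step. Our task is to estimate $\eta$ from all $J$ samples together.

\section{Methodology}\label{sec:method}

\subsection{Multiscale Probability Matching for a Known Design}

If $\eta(x)=a$, the tag at $x$ has distribution $\sigma(a):=\Lambda a/\|\Lambda a\|_1$. The set $\mathcal S:=\sigma(\Delta)$ is the convex hull of $\sigma(e_1),\dots,\sigma(e_M)$. For $r\in\mathcal S$ with positive entries, put
\[
G(a,r):=\|\Lambda a\|_1\,\KL(\sigma(a),r).
\]
For a nonempty compact convex set $B\subset\Delta$, let $\Pi_B(r):=\sigma(a^*)$, where $a^*$ minimizes $G(\cdot,r)$ over $B$. By Lemma \ref{lem:proj} below, $\Pi_B$ is well defined and continuous. Note that $\Pi_\Delta(r)=r$.

A \emph{local model} $\xi=(C,u,\epsilon)$ consists of a dyadic cube $C\subset\mathcal X$, a polynomial map $u:\R^d\to\R^M$ and a tolerance $\epsilon$. It proposes the set
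\[
B_\xi(x):=\{a\in\Delta:\|a-u(x)\|_\infty\le\epsilon\}
\]
if $x\in C$ and this set is nonempty, and $B_\xi(x):=\Delta$ otherwise. Let $\Xi_{\ell,p}$ be the finite set of local models with degree at most $\ell$, coefficients in $2^{-p}\mathbb Z\cap[-2^p,2^p]$, and side length and tolerance in $\{1,2^{-1},\dots,2^{-p}\}$. The initial weights are $\omega_1:=\sum_{\ell,p\ge1}2^{-\ell-p}\,\mathrm{Unif}(\Xi_{\ell,p})$.

We pass through the data once. Before seeing observation $i$, we define the forecast $r_i(x)$ as a solution $r$ of the matching equation
\begin{equation}\label{eq:match}
r=\Big(1-\frac1n\Big)\sum_\xi\omega_i(\xi)\,\Pi_{B_\xi(x)}(r)+\frac1n\,\sigma(\one/M).
\end{equation}
The right-hand side is a continuous map of the compact convex set $(1-1/n)\mathcal S+\sigma(\one/M)/n$ into itself, so a solution exists by Brouwer's theorem. We choose $b_i(x)\in\Delta$ with $\sigma(b_i(x))=r_i(x)$. Both choices can be made measurably, by the measurable selection theorem. We then update the weights by
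\begin{equation}\label{eq:update}
\omega_{i+1}(\xi)\ \propto\ \omega_i(\xi)\,\big[\Pi_{B_\xi(X_i)}(r_i(X_i))\big]_{Z_i}.
\end{equation}
The normalizing constant is positive, because some local models have $B_\xi\equiv\Delta$. The MPM estimator is
\begin{equation}\label{eq:mpm}
\widehat\eta^\Lambda:=\Big(1-\frac1n\Big)\frac1n\sum_{i=1}^nb_i+\frac{\one}{nM}.
\end{equation}

\subsection{Label Shift Adaptation for an Unknown Design}\label{sec:unknown}

Let $n\ge4$ and let $\Lambda$ be an unknown adaptation design. Fix an $n^{-3}$-net $\mathcal G$ of the set of all designs in the entrywise $\ell_1$-norm, with $\log\#\mathcal G\lesssim\log n$. The algorithm has three steps.

\paragraph{Step 1: candidates.} Compute $\widehat\eta^\Gamma$ for each $\Gamma\in\mathcal G$ from the first $\lfloor n/2\rfloor$ observations.

\paragraph{Step 2: aggregation.} Let $k'$ be the smallest count of a tag $y\in[M]$ among the remaining observations. For $i\le k'$, draw $Y_i'$ uniformly from $[M]$, and let $X_i'$ be the next unused point with that tag. With $L_i(\Gamma):=\prod_{l\le i}\widehat\eta^\Gamma_{Y_l'}(X_l')$, put
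\[
\widetilde\eta:=\frac1{k'+1}\sum_{i=0}^{k'}\frac{\sum_\Gamma L_i(\Gamma)\,\widehat\eta^\Gamma}{\sum_\Gamma L_i(\Gamma)}.
\]

\paragraph{Step 3: class probability matching.} Define $\widehat F$ by \eqref{eq:cpm}, with $\eta$ replaced by $\widetilde\eta$ and $Q_X$ by the empirical law of the target points in the second half. Let $\widehat w$ minimize $\|\widehat F\|_2$ over $W:=[c_0,M]^M$, or let $\widehat w=\one$ if there are no such points. Output $\widehat q:=T_{\widehat w}\widetilde\eta$.

\section{Theoretical Results}\label{sec:results}

\subsection{Convergence Rates for a Known Design}

\begin{assumption}\label{ass:P}
Let $\alpha>0$ and $\beta\ge0$.
\begin{enumerate}
\item[(i)] \textbf{[H\"older smoothness]} The map $\eta:\mathcal X\to\Delta$ has $\alpha$-H\"older norm at most $c_\alpha$.
\item[(ii)] \textbf{[Small value bound]} $\mu(\eta_y\le t)\le c_\beta t^\beta$ for all $y\in[M]$ and $t\in(0,1]$.
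\item[(iii)] \textbf{[Linear independence]} The smallest eigenvalue of $\int\eta\eta^\top d\mu$ is at least $c_\Sigma>0$.
\end{enumerate}
\end{assumption}

Parts (i) and (ii) are the conditions of \cite{bos,wen}. Up to constants, it makes no difference whether they are imposed on the balanced mixture or on the target. Part (iii) quantifies the linear independence assumed in \cite{wen}, and our upper bounds use it only when the design is unknown. Let $\mathcal P$ be the class of all $P$ that satisfy Assumption \ref{ass:P}. For the lower bounds we suppose that $c_\beta\ge(4M)^\beta$, that $c_\Sigma\le1/(8M)$, and that $c_\alpha$ exceeds a constant depending on $M,d,\alpha$.

Put $s:=d/\alpha$. For $a\in\Delta$ with positive entries and $v\in\R^M$, let
\[
\bar v:=v-\ip{\one}{v}\,a,\qquad I_a(v):=\sum_{j=1}^Jn_j\frac{\ip{\pi_j}v^2}{\ip{\pi_j}a}.
\]
The rate of the design is
\begin{equation}\label{eq:Psi}
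\Psi=\Psi_n(\Lambda):=\sup_{a,\ |v|\le a}\ \frac{\sum_y\bar v_y^2/a_y}{a_{\min}^{-\beta}+\|\bar v\|_\infty^{s}\,I_a(v)}.
\end{equation}
To read the formula, take a region where $\eta=a$ and perturb the class-conditional densities there by $v$. The conditional probabilities move by about $\bar v$, and the numerator is the resulting loss per unit mass. The small value bound limits the mass of the region to about $a_{\min}^\beta$. Smoothness allows about $\|\bar v\|_\infty^{-s}$ independent perturbations, and each is undetectable if its mass is below $1/I_a(v)$.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{ass:shift} and \ref{ass:P} hold. For every design $\Lambda$, the estimator \eqref{eq:mpm} satisfies
\[
\E\,\mathcal E_Q(T_q\widehat\eta^\Lambda)\lesssim\E\int\KL(\eta,\widehat\eta^\Lambda)\,d\mu\lesssim\Psi_n(\Lambda)\log^4n.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let Assumption \ref{ass:shift} hold. For every design $\Lambda$ and every estimator $\widehat g$, which may depend on $\Lambda$ and $q$,
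\[
\sup_{P\in\mathcal P}\E\,\mathcal E_Q(\widehat g)\gtrsim\Psi_n(\Lambda).
\]
\end{theorem}

\subsection{Convergence Rates for an Unknown Design}

\begin{theorem}\label{thm:adapt}
Let Assumptions \ref{ass:shift} and \ref{ass:P} hold. For every adaptation design $\Lambda$, the estimator of Section \ref{sec:unknown}, which uses none of $\Lambda,q,\alpha,\beta$, satisfies
\[
\E\,\mathcal E_Q(\widehat q)\lesssim\Psi_n(\Lambda)\log^4n+\frac{\log n}k+\frac1{n_q}.
\]
\end{theorem}

By Theorem \ref{thm:lower}, the first term is needed at every single design. The next result shows that the other two are the price of not knowing the design.

\begin{theorem}\label{thm:param}
Let $\Lambda$ be an adaptation design with $q_{\min}\ge2c_0$ and $k\wedge n_q\ge1$. There is an adaptation design $\Lambda'$ with the same sizes $n_j$, with $q'_{\min}\ge c_0$ and with $\max_j\|\pi_j'-\pi_j\|_\infty\le(k\wedge n_q)^{-1/2}$, such that every estimator $\widehat g$ satisfies
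\[
\sup_{P\in\mathcal P}\E\,\mathcal E_Q(\widehat g)\gtrsim\frac1k+\frac1{n_q}
\]
under at least one of $\Lambda$ and $\Lambda'$.
\end{theorem}

\subsection{Explicit Rates}

For many designs, \eqref{eq:Psi} can be evaluated one class at a time. For $t\in(0,1]$, define
\[
I_{y,t}(v):=\sum_jn_j\frac{\ip{\pi_j}v^2}{1-\pi_{jy}+t},\qquad N_y(t):=\inf_{v:\,v_y=1}\|v\|_\infty^s\,I_{y,t}(v).
\]
The number $N_y(t)$ measures the information on class $y$ in regions where its probability is $t$.

\begin{theorem}\label{thm:explicit}
Suppose that either there are no mixed samples, or every class has probability at least $c_0$ in the pool of all mixed samples. Then
\begin{equation}\label{eq:Phi}
\Psi\asymp\max_y\sup_{0<\epsilon\le t\le1}\frac{\epsilon^2/t}{t^{-\beta}+\epsilon^{2+s}N_y(t)}.
\end{equation}
\end{theorem}

Recall $\theta_0$ and $\theta$ from \eqref{eq:old} and \eqref{eq:theta}. For $1\le k\le N$, let
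\[
\psi(k,N):=\begin{cases}
N^{-\theta}\wedge k^{-\theta_0},&\beta\le1,\\[2pt]
N^{-\theta}\wedge k^{-\theta_0}(k/N)^{\frac{(\beta-1)d}{2\alpha+d}},&1<\beta<1+2\alpha/d,\\[2pt]
N^{-\theta},&\beta\ge1+2\alpha/d,
\end{cases}
\]
and let $\psi(0,N):=N^{-\theta}$. In all three cases $\psi(k,k)=k^{-\theta_0}$.

\begin{corollary}[Several unlabeled domains]\label{cor:domains}
Let $\Lambda$ be an adaptation design with $k\ge1$ and $\pi_{jy}\ge c_0$ for all $j>M$ and $y\in[M]$. Let $N$ be the smallest eigenvalue of $\sum_jn_j\pi_j\pi_j^\top$. Then $\Psi\lesssim\psi(k,N)$. Moreover, $\Psi\asymp\psi(k,N)$ in each of the following cases.
\begin{enumerate}
\item[(a)] The labels are balanced: $n_y\le k/c_0$ for all $y\in[M]$.
\item[(b)] Any $M$ of the vectors $\pi_1,\dots,\pi_J$ have determinant at least $c_0$ in absolute value. In this case $N$ is of the order of the $M$-th largest of $n_1,\dots,n_J$.
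\end{enumerate}
\end{corollary}

\begin{corollary}[Label noise]\label{cor:noise}
Let $J=M$, and let $n_j\ge c_0n$ and $\pi_{jj}=1-\rho$ for all $j$, where $0\le\rho\le1/3$. Then
\[
\Psi\asymp n^{-\theta_0}+(\rho/n)^{\theta}.
\]
\end{corollary}

\subsection{Comments and Discussions}

\subsubsection{Comments on the Value of Unlabeled and Noisy Data}

For $J=M+1$ and balanced labels, Corollary \ref{cor:domains} gives $N\asymp k\asymp n_p$. We recover \eqref{eq:old} up to logarithms, now for all $\alpha>0$, adaptively, and without the strong density and regularity assumptions of \cite{wen}.

The saturation in $n_q$ is special to that design. With $M$ large unlabeled samples whose class probabilities are linearly independent, $N$ grows with the unlabeled data. Excess risk $\varepsilon$ is then reached with $O(\varepsilon^{-1}\log(1/\varepsilon))$ labels and, up to logarithms, $\varepsilon^{-1/\theta}$ unlabeled points. In contrast, Theorem \ref{thm:lower} applied to the labeled samples alone shows that a source predictor needs order $\varepsilon^{-1/\theta_0}$ labels, even if it is reweighted by the exact ratio. For two classes it is enough to have $m$ unlabeled points from both the source and the target. If their class probabilities differ by $\delta$, then $N\asymp k+\delta^2m$, so a larger shift makes learning easier.

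The three cases of $\psi$ describe how the two kinds of data interact. For $\beta\le1$, the rate is the better of the two separate rates. For $1<\beta<1+2\alpha/d$, the combination can be polynomially better than both. For larger $\beta$, only $N$ matters.

By Corollary \ref{cor:noise}, a fixed amount of label noise lowers the exponent from $\theta_0$ to $\theta$, even when the noise is known. For $\beta\le1$, the noise is harmless precisely when $\rho\lesssim n^{-\alpha/((1+\beta)\alpha+d)}$, up to logarithms. This is the truncation level used in \cite{wen}.

\subsubsection{Comparison with Earlier Work}

Bos and Schmidt-Hieber \cite{bos} introduced the small value bound and obtained the exponent $\theta_0$ for clean labels and a truncated risk. Maity, Sun and Banerjee \cite{maity} found minimax misclassification rates for binary label shift, in which unlabeled data contribute a parametric term. Vaz, Izbicki and Stern \cite{vaz} proved lower bounds for estimating the target class probabilities, and Theorem \ref{thm:param} is a CE analogue of these.

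That mixtures of the class-conditional laws can replace labels is well known from positive-unlabeled learning and its generalizations \cite{blanchard,katz,lu}. Roberts et al.\ \cite{roberts} recover classes by first predicting the domain, as we do. Van Rooyen and Williamson \cite{rooyen} give upper and lower bounds for combinations of corrupted samples through numerical summaries of each corruption. Reeve and Kab\'an \cite{reeve} give nonparametric misclassification rates under unknown label noise. We know of no earlier nonparametric bounds that match for all designs, and of no earlier minimax CE rate in the settings of Corollaries \ref{cor:domains} and \ref{cor:noise} beyond \eqref{eq:old}.

The first exponent in \eqref{eq:theta} appears in Audibert and Tsybakov \cite{audibert} for misclassification, with $\beta$ as the margin exponent. The idea of expressing a rate through a two-point modulus goes back to Donoho and Liu \cite{donoho}.

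\subsubsection{Comments on the Method}

Equation \eqref{eq:match} follows the idea of defensive forecasting \cite{vovk} and of forecasting with set-valued models \cite{kosoy,appel}. Lemma \ref{lem:proj} is a variant of Csisz\'ar's projection inequality \cite{csiszar}, and Step 2 is the progressive mixture rule \cite{yang}. The main new ingredient is Proposition \ref{prop:chain}, which converts guarantees at all tolerances into the sharp risk.

Our bounds differ by logarithmic factors and treat $M$ and $J$ as fixed. They do not cover targets with vanishing class probabilities. We do not claim that MPM is computationally efficient.

\section{Error Analysis}\label{sec:error}

\subsection{Error Analysis for a Known Design}\label{sec:errknown}

Let $L:=\lceil\log_2n\rceil$ and $\epsilon_l:=2^{-l}$. For $a,b\in\Delta$ such that $\sigma(b)$ has positive entries, define
\[
D_l(a,b):=n\min\big\{G(a',\sigma(b)):a'\in\Delta,\ \|a'-a\|_\infty\le2\epsilon_l\big\}.
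\]
This is the evidence against $b$ that is available when the truth $a$ is specified only to accuracy $\epsilon_l$. The first proposition bounds it at each resolution by the complexity of that resolution alone.

\begin{proposition}\label{prop:scale}
Under Assumptions \ref{ass:shift} and \ref{ass:P}(i), for every $l\in[L]$,
\[
\frac1n\sum_{i=1}^n\E\int D_l(\eta,b_i)\,d\mu\lesssim\epsilon_l^{-s}\log n.
\]
\end{proposition}

The second proposition is deterministic.

\begin{proposition}\label{prop:chain}
For all $a,b\in\Delta$ such that $\sigma(b)$ has positive entries,
\[
h^2(a,b)\lesssim\frac1n+L\,\Psi\sum_{l=1}^L\Big((a_{\min}+1/n)^{-\beta}+\epsilon_l^sD_l(a,b)\Big).
\]
\end{proposition}

\subsection{Error Analysis for an Unknown Design}\label{sec:errunknown}

Under the conditions of Theorem \ref{thm:adapt}, write $R:=\E\int\KL(\eta,\widetilde\eta)\,d\mu$ for the risk after Step 2.

\begin{proposition}\label{prop:agg}
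We have $R\lesssim\Psi_n(\Lambda)\log^4n+(\log n)/k$.
\end{proposition}

\begin{proposition}\label{prop:ratio}
We have $\E\|\widehat w-w^*\|_2^2\lesssim R+1/n_q$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs Related to Section \ref{sec:errknown}}

\begin{lemma}\label{lem:proj}
Let $B\subset\Delta$ be nonempty, compact and convex. Then $\Pi_B$ is well defined and continuous on the positive vectors of $\mathcal S$. For every $a\in B$,
\[
\sum_j(\Lambda a)_j\log\frac{[\Pi_B(r)]_j}{r_j}\ge\min_BG(\cdot,r),
\]
where terms with $(\Lambda a)_j=0$ are omitted.
\end{lemma}

\begin{proof}
We have $G(a,r)=f(\Lambda a)$, where $f(\nu)=\|\nu\|_1\KL(\nu/\|\nu\|_1,r)$. Since $\KL(\cdot,r)$ is strictly convex, $f((\nu+\nu')/2)\le(f(\nu)+f(\nu'))/2$, with equality only if $\nu$ and $\nu'$ are proportional. Hence all minimizers $a^*$ have the same value $\sigma(a^*)$. Continuity follows from this uniqueness, the compactness of $B$ and the joint continuity of $G$.

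The one-sided derivative of $G(\cdot,r)$ at $a^*$ in the direction $a-a^*$ is
\[
\sum_j(\Lambda a-\Lambda a^*)_j\log\frac{\sigma(a^*)_j}{r_j},
\]
with the value $-\infty$ if $(\Lambda a)_j>0=(\Lambda a^*)_j$ for some $j$. By minimality it is nonnegative, which is the stated inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:scale}]
By \eqref{eq:match}, the normalizing constant in \eqref{eq:update} is at most $[r_i(X_i)]_{Z_i}/(1-1/n)$. Since $\omega_{n+1}(\xi)\le1$ and $(1-1/n)^n\ge1/4$, every local model satisfies
\begin{equation}\label{eq:regret}
\sum_{i=1}^n\log\frac{[\Pi_{B_\xi(X_i)}(r_i(X_i))]_{Z_i}}{[r_i(X_i)]_{Z_i}}\le\log\frac4{\omega_1(\xi)}.
\end{equation}

Partition $\mathcal X$ into $O(\epsilon_l^{-s})$ dyadic cubes of side $\asymp\epsilon_l^{1/\alpha}$, on each of which $\eta$ is within $\epsilon_l/2$ of a Taylor polynomial of degree less than $\alpha$. The coefficients of these polynomials are bounded. Rounding them gives, for each cube $C$, a local model $\xi=(C,u,\epsilon_l)\in\Xi_{\lceil\alpha\rceil,p}$ with $p\lesssim\log n$ and $\|\eta-u\|_\infty\le\epsilon_l$ on $C$. As $\log\#\Xi_{\lceil\alpha\rceil,p}\lesssim p$, we have $\log(4/\omega_1(\xi))\lesssim\log n$.

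For this model, $\eta(x)\in B_\xi(x)$ for all $x$. On $C$, every point of $B_\xi(x)$ is within $2\epsilon_l$ of $\eta(x)$. The $i$-th term of \eqref{eq:regret} is bounded above, so its conditional expectation given the past is defined. By \eqref{eq:law} and Lemma \ref{lem:proj}, this expectation is at least
\[
M\int\min_{B_\xi(x)}G(\cdot,r_i(x))\,d\mu(x)\ge\frac1n\int_CD_l(\eta,b_i)\,d\mu.
\]
Take expectations in \eqref{eq:regret} and sum over the cubes.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:chain}]
Write $D_l=D_l(a,b)$, which is nondecreasing in $l$. Let $a^{(l)}$ attain the minimum in $D_l$ for $0\le l\le L$. Since $D_0=0$, we may take $a^{(0)}=b$. Let $a^\circ:=(1-1/n)a+\one/(nM)$. Fix $l\in[L]$ and put
\[
a':=a^{(l)},\qquad a'':=a^{(l-1)},\qquad S:=a^\circ+a'+a''.
\]
The points $a^\circ,a',a''$ are all within $4\epsilon_l$ of $a$.

\emph{A direction with little information.} Let $c'=\|\Lambda a'\|_1/\|\Lambda b\|_1$ and $c''=\|\Lambda a''\|_1/\|\Lambda b\|_1$. By \eqref{eq:hell},
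\[
nh^2(\Lambda a',c'\Lambda b)=n\|\Lambda a'\|_1h^2(\sigma(a'),\sigma(b))\le D_l,
\]
and likewise $nh^2(\Lambda a'',c''\Lambda b)\le D_l$. Put $\lambda=c''/(c'+c'')$, so that $\lambda c'=(1-\lambda)c''$. The triangle inequality and the homogeneity of $h^2$ give
\begin{equation}\label{eq:link}
nh^2\big(\lambda\Lambda a',(1-\lambda)\Lambda a''\big)\le2\lambda D_l+2(1-\lambda)D_l=2D_l.
\end{equation}
Let $v:=(\lambda a'-(1-\lambda)a'')/4$.

\emph{Three base points.} We apply the definition of $\Psi$ to $v$ at the points
\[
m_0:=(S+a^\circ)/4,\qquad m_1:=(S+a')/4,\qquad m_2:=(S+a'')/4
\]
of $\Delta$. Each of them satisfies $S/4\le m_i\le S$. Hence $|v|\le m_i$ and $(m_i)_{\min}\gtrsim a_{\min}+1/n$. By \eqref{eq:hell} and \eqref{eq:link},
\[
I_{m_i}(v)=n\sum_j\frac{(\Lambda v)_j^2}{(\Lambda m_i)_j}\le D_l.
\]
The centered vectors are
\[
\bar v^{(i)}:=v-\ip\one v\,m_i=\tfrac14\big(\lambda(a'-m_i)-(1-\lambda)(a''-m_i)\big),
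\]
so $\|\bar v^{(i)}\|_\infty\le2\epsilon_l$. Therefore \eqref{eq:Psi} yields
\[
\sum_y\frac{(\bar v_y^{(i)})^2}{S_y}\lesssim U_l:=\Psi\Big((a_{\min}+1/n)^{-\beta}+\epsilon_l^sD_l\Big),\qquad i=0,1,2.
\]
Since $m_1+m_2-m_0=(a'+a'')/2$, the parameter $\lambda$ cancels in the identity
\[
a'-a''=8\big(\bar v^{(1)}+\bar v^{(2)}-\bar v^{(0)}\big).
\]
Together with \eqref{eq:hell}, this gives
\[
h^2(a^\circ+a',a^\circ+a'')\le\sum_y\frac{(a'_y-a''_y)^2}{S_y}\lesssim U_l.
\]

\emph{Summing over the resolutions.} The triangle and Cauchy--Schwarz inequalities give $h^2(a^\circ+b,a^\circ+a^{(L)})\lesssim L\sum_lU_l$. Moreover, $h^2(a^\circ+a^{(L)},2a^\circ)\le\|a^{(L)}-a^\circ\|_1\lesssim1/n$ and $h^2(a,a^\circ)\lesssim1/n$. Finally, $h(a^\circ,b)\lesssim h(2a^\circ,a^\circ+b)$ by \eqref{eq:hell}. These bounds combine to give the assertion.
\end{proof}

\subsection{Proofs Related to Section \ref{sec:errunknown}}

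We use twice that a binomial variable $K$ satisfies $\E(K+1)^{-1}\le1/\E K$.

\begin{proof}[Proof of Proposition \ref{prop:agg}]
Choose $\Gamma\in\mathcal G$ within $n^{-3}$ of $\Lambda$. On the convex cone $|x|\le x'$, the partial derivatives of $x^2/x'$ are bounded by $2$ and $1$. So replacing $\Lambda$ by $\Gamma$ changes $I_a(v)$ by at most $3n^{-2}$ whenever $|v|\le a$. In \eqref{eq:Psi} we have $a_{\min}^{-\beta}\ge1$ and $\|\bar v\|_\infty\le2$. Hence $\Psi_{\lfloor n/2\rfloor}(\Gamma)\lesssim\Psi_n(\Lambda)$.

The laws of the data under $\Lambda$ and $\Gamma$ are within $n^{-2}$ in total variation, and the loss of $\widehat\eta^\Gamma$ is at most $\log(nM)$. Theorem \ref{thm:upper}, whose proof below does not use the present proposition, therefore gives, under $\Lambda$,
\[
\E\int\KL(\eta,\widehat\eta^\Gamma)\,d\mu\lesssim\Psi_n(\Lambda)\log^4n+1/n.
\]

Now condition on the first half of the data and on all tags. The pairs $(X_i',Y_i')$ are independent draws from the balanced mixture. Add one further independent draw. The product of the probabilities that the $k'+1$ successive mixtures in Step 2 assign to the next label telescopes to
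\[
\frac1{\#\mathcal G}\sum_{\Gamma'\in\mathcal G}L_{k'+1}(\Gamma')\ge\frac{L_{k'+1}(\Gamma)}{\#\mathcal G}.
\]
Taking logarithms and expectations, and using the convexity of $\KL(\eta,\cdot)$, we obtain
\[
R\le\E\int\KL(\eta,\widehat\eta^\Gamma)\,d\mu+\E\frac{\log\#\mathcal G}{k'+1}.
\]
Since $k'$ is the minimum of $M$ binomial variables with means at least $k/2$, the last term is $\lesssim(\log n)/k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ratio}]
Since $Q_X=\ip{w^*}\eta\mu$ and $\int\eta\,d\mu=\one/M$, every $w\in W$ satisfies
\[
\ip{F(w)}{w^*-w}=\int\frac{\ip{w^*-w}\eta^2}{\ip w\eta}\,d\mu\ge\frac{c_\Sigma}M\|w-w^*\|_2^2.
\]
Condition on the tags, and let $m$ be the number of target points in the second half. If $m=0$, the error is bounded by a constant. Otherwise, as $w^*\in W$ and $F(w^*)=0$,
\[
\|\widehat w-w^*\|_2\lesssim\|F(\widehat w)\|_2\le2\sup_W\|\widehat F-F\|_2.
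\]
Let $F_m$ be defined like $\widehat F$, but with the true $\eta$. The map $a\mapsto a/\ip wa$ is Lipschitz on $\Delta$ uniformly in $w\in W$, and the $m$ target points are independent of $\widetilde\eta$. By Jensen's and Pinsker's inequalities, $\E\sup_W\|\widehat F-F_m\|_2^2\lesssim\E\int\KL(\eta,\widetilde\eta)\,d\mu$.

Each derivative of $F_m-F$ of order at most $M$ is a centered average of $m$ independent bounded vectors. The Sobolev embedding on the box $W$ thus gives $\E\sup_W\|F_m-F\|_2^2\lesssim1/m$. Averaging over the tags completes the proof, because $\E(m+1)^{-1}\lesssim1/n_q$.
\end{proof}

\subsection{Proofs of the Upper Bounds}

\begin{lemma}\label{lem:reweight}
For $w,w'\in W$ and $a,b\in\Delta$,
\[
h(T_wa,T_wb)\asymp h(a,b),\qquad\KL(T_wa,T_{w'}b)\lesssim\KL(a,b)+\|w-w'\|_2^2.
\]
\end{lemma}

\begin{proof}
The map $\sqrt a\mapsto\sqrt{T_wa}$ is a well-conditioned diagonal map followed by normalization to the unit sphere. So is its inverse, and both are Lipschitz. This proves the first claim.

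Let $\phi(u,u')=u\log(u/u')-u+u'\ge0$. Then $\ip wa\KL(T_wa,T_{w'}b)\le\sum_y\phi(w_ya_y,w_y'b_y)$, since the difference of the two sides is $\phi(\ip wa,\ip{w'}b)$. Moreover,
\[
\phi(w_ya_y,w_y'b_y)=w_y\phi(a_y,b_y)+a_y\phi(w_y,w_y')+(w_y'-w_y)(b_y-a_y).
\]
The second claim follows from $\sum_y\phi(a_y,b_y)=\KL(a,b)$, the bound $\phi(w_y,w'_y)\lesssim(w_y-w_y')^2$ and Pinsker's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The first inequality follows from Lemma \ref{lem:reweight}. For the second, split $\mathcal X$ into the sets $\{\epsilon_{l+1}<\eta_y\le\epsilon_l\}$, $0\le l<L$, and $\{\eta_y\le\epsilon_L\}$. By the small value bound, each contributes $O(1)$ to $\int(\eta_y+1/n)^{-\beta}d\mu$. Hence $\int(\eta_{\min}+1/n)^{-\beta}d\mu\lesssim\log n$.

Apply Proposition \ref{prop:chain} with $a=\eta(x)$ and $b=b_i(x)$, integrate, and use Proposition \ref{prop:scale}. By the convexity of $h^2(\eta,\cdot)$,
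\[
\E\int h^2(\eta,\widehat\eta^\Lambda)\,d\mu\le\frac2n+\frac1n\sum_i\E\int h^2(\eta,b_i)\,d\mu\lesssim\frac1n+\Psi\log^3n.
\]
The choice $a=\one/M$, $v=(e_1-e_2)/M$ in \eqref{eq:Psi} shows that $\Psi\gtrsim1/n$. Since $\widehat\eta^\Lambda_{\min}\ge1/(nM)$, the last inequality in \eqref{eq:hell} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
Lemma \ref{lem:reweight} gives $\E\,\mathcal E_Q(\widehat q)\lesssim R+\E\|\widehat w-w^*\|_2^2$. Now apply Propositions \ref{prop:agg} and \ref{prop:ratio}.
\end{proof}

\subsection{Proofs of the Lower Bounds}

We use that the squared Hellinger distance is subadditive over products, and that the Hellinger distance dominates total variation \cite[Chapter 2]{tsybakov}. Let $g_y:=(e_y+\one/M)/2\in\Delta$. The entries of $g_y$ are at least $1/(2M)$, we have $\sum_yg_y=\one$, and the eigenvalues of $\sum_yg_yg_y^\top$ are at least $1/4$.

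\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $a$ and $|v|\le a$ with $\epsilon:=\|\bar v\|_\infty>0$. Note that $\epsilon\le2$. Put
\[
K:=\lceil\epsilon^{-s}\rceil,\qquad\gamma:=\frac1{4M\big(a_{\min}^{-\beta}+\epsilon^sI_a(v)\big)},\qquad p:=\frac\gamma{2K}.
\]

\emph{Construction.} In one half of $\mathcal X$, choose points $x_1,\dots,x_{2K}$ at mutual distance $\gtrsim\epsilon^{1/\alpha}$. In the interior of the other half, fix distinct points $z_0,\dots,z_M$. For $\tau\in\{-1,1\}^K$, let the vector measure $\eta\mu$ have the masses
\[
p(a+\tau_lv/2)\ \text{at }x_{2l-1},\qquad p(a-\tau_lv/2)\ \text{at }x_{2l},\qquad\frac{g_y}{2M}\ \text{at }z_y,\qquad\frac\one{2M}-\gamma a\ \text{at }z_0,
\]
for $l\in[K]$ and $y\in[M]$. They sum to $\one/M$, so they define class-conditional laws. At the points $x_l$, the function $\eta$ takes the values
\[
a^\pm=a\pm\frac{\bar v}{2\pm\ip\one v},\qquad a/3\le a^\pm\le3a.
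\]
At $z_0,\dots,z_M$, its entries are at least $1/(2M)$.

\emph{Verification of Assumption \ref{ass:P}.} Extend $\eta$ by interpolating between these values and the constant $a$ with disjoint smooth bumps. Use radius $\asymp\epsilon^{1/\alpha}$ around the $x_l$ and radius $\asymp1$ around the $z_y$. Since $\|a^\pm-a\|_\infty\le\epsilon$, the H\"older norm is bounded in terms of $M,d,\alpha$.

The measure $\mu(\eta_y\le t)$ vanishes for $t<a_{\min}/3$, and it is at most $\gamma\le a_{\min}^\beta$ for $t<1/(2M)$. This gives the small value bound. The points $z_1,\dots,z_M$ give part (iii).

\emph{Assouad's argument.} If one sign $\tau_l$ is flipped, then by \eqref{eq:law} and \eqref{eq:hell} the squared Hellinger distance between the laws of the data is at most
\[
2Mpn\,h^2\big(\Lambda(a+v/2),\Lambda(a-v/2)\big)\le Mp\,I_a(v)\le1/8.
\]
Their total variation distance is thus less than $1/2$. Under both signs, $Q_X(\{x_{2l-1}\})\gtrsim p$. By \eqref{eq:hell} and Lemma \ref{lem:reweight}, every $g\in\Delta$ satisfies
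\[
\KL(T_qa^+,g)+\KL(T_qa^-,g)\ge\tfrac12h^2(T_qa^+,T_qa^-)\gtrsim\sum_y\bar v_y^2/a_y.
\]
Summing over $l$, the risk averaged over $\tau$ is $\gtrsim Kp\sum_y\bar v_y^2/a_y$. Since $Kp=\gamma/2$, this is a constant times the ratio in \eqref{eq:Psi}. Take the supremum over $a$ and $v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:param}]
Let $\mu$ be uniform on $z_1,\dots,z_M$, and let $\eta(z_y)=g_y$, extended smoothly. Every $P_y$ gives mass at least $1/(2M)$ to each of these points. Let $\delta=c(k\wedge n_q)^{-1/2}$ with a small constant $c$.

If $n_q\le k$, keep $P$ and replace $q$ by $q'=q+\delta(e_1-e_2)$. Only the law of the target sample changes. The target odds of class $1$ against class $2$ change by a factor of at least $1+\delta$.

If $k<n_q$, we may assume $n_1=k$. Replace $P_1$ by $P_1'=(P_1-\delta P_2)/(1-\delta)$, and for $j>M$ put
\[
\pi'_j=\pi_j+\delta\pi_{j1}(e_2-e_1).
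\]
For small $c$, the new laws belong to $\mathcal P$. Only the law of sample $1$ changes. In particular, $Q_X$ is unchanged, while the target conditional probability of class $2$ increases by $\delta q_1\,dP_2/dQ_X\gtrsim\delta$.

In both cases, the squared Hellinger distance between the laws of the data is $\lesssim(k\wedge n_q)\delta^2=c^2$. The two target conditional probability vectors are at $h$-distance $\gtrsim\delta$ at every $z_y$. Le Cam's two-point argument gives a risk $\gtrsim\delta^2$.
\end{proof}

\subsection{Proofs of the Explicit Rates}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
\emph{Upper bound.} Fix $a$ and $|v|\le a$ with $\bar v\ne0$. Let $y$ maximize $\bar v_y^2/a_y$, and put $t=a_y$ and $\epsilon=|\bar v_y|/2\le t$. The numerator in \eqref{eq:Psi} is at most $4M\epsilon^2/t$, and $a_{\min}\le t$. It therefore suffices to show that
\begin{equation}\label{eq:goal}
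\|\bar v\|_\infty^sI_a(v)\gtrsim\epsilon^{2+s}\min_zN_z(t).
\end{equation}
We have $\|\bar v\|_\infty\ge\epsilon$. Since $\ip{\pi_j}a\le(1-\pi_{jy}+t)\wedge1$, we also have $I_a\ge I_{y,t}$, and $I_a\ge tI_{z,t}$ for every class $z$.

\emph{Case 1: $|v_y|<\epsilon$.} Then $|\ip\one v|\ge\epsilon/t$. A class $z$ with $|v_z|=\|v\|_\infty$ thus has $|v_z|\ge\epsilon/(Mt)$. Hence $I_a(v)\ge tv_z^2N_z(t)\gtrsim\epsilon^2N_z(t)$.

\emph{Case 2: $|v_y|\ge\epsilon$ and $\|\bar v\|_\infty\ge c_0\|v\|_\infty/4$.} Then the left side of \eqref{eq:goal} is $\gtrsim\|v\|_\infty^sI_{y,t}(v)\ge\epsilon^{2+s}N_y(t)$.

\emph{Case 3: $|v_y|\ge\epsilon$ and $\|\bar v\|_\infty<c_0\|v\|_\infty/4$.} Then $|\ip\one v|\ge3\|v\|_\infty/4$. Let $m$ be the total expected size of the mixed samples. If $m>0$, their pooled class probabilities $\bar\pi$ satisfy
\[
|\ip{\bar\pi}v|\ge c_0|\ip\one v|-\|\bar v\|_\infty\ge c_0\|v\|_\infty/2.
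\]
By Jensen's inequality, $I_a(v)\gtrsim m\|v\|_\infty^2$, and this is trivial if $m=0$. A pure sample satisfies $|\pi_{jy}v_y|\le|\ip{\pi_j}v|$. A mixed sample satisfies $|\pi_{jy}v_y|\le|\ip{\pi_j}v|+(1-\pi_{jy})\|v\|_\infty$. Therefore
\[
\epsilon^2N_y(t)\le I_{y,t}(v_ye_y)\le2I_{y,t}(v)+2m\|v\|_\infty^2\lesssim I_a(v).
\]
In each case \eqref{eq:goal} follows.

\emph{Lower bound.} Fix $y$, $0<\epsilon\le t\le1$ and $v$ with $v_y=1$. We must show that
\[
V(y,t,\epsilon,v):=\frac{\epsilon^2/t}{t^{-\beta}+\epsilon^{2+s}\|v\|_\infty^sI_{y,t}(v)}\lesssim\Psi.
\]
Suppose first that $\epsilon\|v\|_\infty\le1$. One of the choices $a_y\in\{t/4,t/2\}$ satisfies $|1-a_y\ip\one v|\ge1/3$. Make this choice, let the other entries of $a\in\Delta$ be equal, and put $u=\epsilon v/(2M)$. Then $|u|\le a$, and
\[
|\bar u_y|\ge\frac\epsilon{6M},\qquad\|\bar u\|_\infty\le\epsilon\|v\|_\infty,\qquad a_{\min}\ge\frac t{2M},\qquad\ip{\pi_j}a\ge\frac{1-\pi_{jy}+t}{4M}.
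\]
Inserting $(a,u)$ in \eqref{eq:Psi} proves the claim in this case.

If $\epsilon\|v\|_\infty>1$, choose $z$ with $|v_z|=\|v\|_\infty$. Since $I_{y,t}\ge I_{z,1}/2$,
\[
V(y,t,\epsilon,v)\le\frac1{1+I_{y,t}(v/v_z)}\le2V(z,1,1,v/v_z),
\]
and the previous case applies to the right side.
\end{proof}

\begin{lemma}\label{lem:psi}
For $N\ge1$ and $k\in\{0\}\cup[1,N]$,
\[
\sup_{0<\epsilon\le t\le1}\frac{\epsilon^2/t}{t^{-\beta}+\epsilon^{2+s}(k/t+N)}\asymp\psi(k,N).
\]
\end{lemma}

\begin{proof}
With $m_t=k\vee Nt$, the ratio is of order $t^{\beta-1}\epsilon^2\wedge\epsilon^{-s}/m_t$. Let $t_2=N^{-1/(2+\beta+s)}$ and $t_1=t_2\wedge k^{-1/(1+\beta+s)}$, so that $t_1^{1+\beta+s}m_{t_1}=1$. The supremum over $\epsilon\le t$ equals $t^{1+\beta}$ for $t\le t_1$, and
\[
H(t):=t^{(\beta-1)s/(2+s)}\,m_t^{-2/(2+s)}
\]
for $t\ge t_1$. It remains to maximize $H$ over $[t_1,1]$.

If $\beta\le1$, then $H$ is nonincreasing, and the maximum is $t_1^{1+\beta}$. If $\beta\ge1+2/s$, then $H$ is nondecreasing, and the maximum is $N^{-2/(2+s)}$.

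Otherwise, $H$ increases up to $k/N$, and beyond that point it equals the decreasing function $N^{-2/(2+s)}t^{((\beta-1)s-2)/(2+s)}$. The maximum is attained at $t_1\vee(k/N)=t_2\vee(k/N)$. It is therefore the smaller of the values of this function at $t_2$ and at $k/N$, and these are the two terms of $\psi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:domains}]
Let $\Sigma=\sum_jn_j\pi_j\pi_j^\top$, and note that $N\ge k$. For $j\ne y$ we have $1-\pi_{jy}\ge c_0$. Hence $I_{y,t}(v)\asymp n_yv_y^2/t+v^\top\Sigma v$, and $N_y(t)\gtrsim k/t+N$ for every $y$. Theorem \ref{thm:explicit} and Lemma \ref{lem:psi} give the upper bound. For the matching lower bound, it suffices to find $y$ and $v$ with
\[
n_y\lesssim k,\qquad v_y=1,\qquad\|v\|_\infty\lesssim1,\qquad v^\top\Sigma v\lesssim N.
\]
In case (a), take an eigenvector for $N$, scaled so that $v_y=\|v\|_\infty=1$ for some $y$.

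In case (b), let $N'$ be the $M$-th largest sample size. The determinant condition for the $M$ largest samples gives $N\gtrsim N'$. Choose $y\in[M]$ with $n_y=k$, and note that $k\le N'$. Let $v$ satisfy $v_y=1$ and be orthogonal to $\pi_j$ for the $M-1$ largest samples other than $y$. By Cramer's rule, $\|v\|_\infty\lesssim1$. All remaining samples have size at most $N'$, so $N\le v^\top\Sigma v\lesssim N'$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:noise}]
Theorem \ref{thm:explicit} applies with $2c_0/3$ in place of $c_0$. The choice $v=e_y$ gives $N_y(t)\lesssim n/(\rho+t)$.

Conversely, let $v_y=1$. Diagonal dominance gives $\max_j|\ip{\pi_j}v|\ge\|v\|_\infty/3$, and we have $|\ip{\pi_y}v|+\rho\|v\|_\infty\ge2/3$. Since $\rho^2\le\rho+t$,
\[
I_{y,t}(v)\gtrsim\frac{n\ip{\pi_y}v^2}{\rho+t}+n\|v\|_\infty^2\gtrsim\frac n{\rho+t}.
\]
Thus $N_y(t)\asymp(n/t)\wedge(n/\rho)$. By Lemma \ref{lem:psi}, $\Psi\asymp\psi(n,n)+\psi(0,n/\rho)$, where the second term is absent if $\rho=0$.
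\end{proof}

\section{Conclusion}\label{sec:conclusion}

Clean labels, class-dependent noisy labels and unlabeled shifted domains are all mixtures of the same class-conditional distributions. We have shown that the formula \eqref{eq:Psi} gives their joint value under the CE loss up to logarithmic factors, and that multiscale probability matching attains it. The rate \eqref{eq:old} is the case of one unlabeled sample and balanced labels. With enough distinct unlabeled domains, those domains can carry the nonparametric part of the problem, and labels are needed only at a parametric rate. The exact logarithmic factors, the dependence on a growing number of classes, and an efficient algorithm with the same guarantee remain open.

\end{document}
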